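\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Linear Combiners for Overlapping Classes:\\
The Exact Error Exponent for Hyperplane Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To first order, averaging $N$ unbiased and uncorrelated classifiers divides the
error in excess of the Bayes rate by $N$. This article asks how much of that
reduction can be guaranteed when unbiasedness has to be obtained from data. We
consider two classes whose Bayes boundary is a hyperplane in $\R^D$, with $D$
fixed. The input distribution and the class overlap are otherwise arbitrary.
Each classifier is trained by a common rule on its own $n$ patterns and has
outputs in $[0,1]$. For $N$ polynomial in $n$, we show that the smallest
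worst-case added error of the average, over all training rules, is
\[
n^{-1/2}N^{-1/(2D+2)}+n^{-1}
\]
up to a factor $n^{o(1)}$. Averaging can therefore bring a noisy problem to the
rate of a noise-free one, and about $n^{D+1}$ classifiers are needed to do so.
The upper bound extends to every family of boundaries of finite VC dimension,
with $D$ its dual shatter exponent. For $N\le n^{D+1}$, the lower bound holds
even for Gaussian inputs, weighted averages and differently trained
classifiers. Finally, for one boundary of known orientation on the line, a
continuous input distribution and $1+\log_2 n\le N\le n$, we show that a
maximum of averages attains the pooled-data rate $(nN)^{-1/2}$ up to a
logarithm. A linear combiner gains only about $N^{1/4}$ on this problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier trained on a finite sample misplaces its decision boundary, and so
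incurs an {\em added error} beyond the Bayes rate. Averaging the outputs of
several classifiers is a standard remedy. Tumer and Ghosh~\cite{tg} showed that,
to first order, it divides the added error by the number $N$ of classifiers,
provided that their errors in estimating the posteriors are unbiased and
uncorrelated. They also showed that bias limits the gain, and suggested building
oversized classifiers and leaving the extra variance to the combiner. This
analysis has been extended to weighted averages~\cite{fr}, and other combining
rules have been compared in a similar model~\cite{kun}.

In these studies the bias and variance of a classifier are given quantities. A
designer, however, chooses only a training rule, and the rule must work for
posteriors that are not known in advance. We therefore ask: {\em if each of $N$
classifiers sees $n$ patterns, and they are trained in the best possible way for
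being averaged, how small an added error can be guaranteed?}

Answers are known under regularity conditions. For smooth, strongly convex
losses, averaging parameter estimates gives a squared error of order
$1/(nN)+1/n^2$~\cite{zdw}. Nearest neighbor classifiers can be combined without
loss of rate under smoothness and margin conditions~\cite{qdc}. In less regular
problems, the gains from averaging can fail to be uniform~\cite{bds}. The closest
result in form to ours is that of Salehkaleybar, Sharifnassab and
Golestani~\cite{ssg}. They estimate the minimizer of a smooth convex loss from
short messages, which may be processed in any way, and find a gain that is a
dimension-dependent power of $N$. Feldman and Ghazi~\cite{fg} study what can be
learned from adaptively chosen averages over blocks of patterns. In the
distribution-free theory of classification, ensembles are known to attain the
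optimal error for a given total sample~\cite{lar,rz,mqz}, but their members see a
constant fraction of that sample. None of these results determines the gain from
averaging many classifiers when the overlap between classes is arbitrary.

For two classes with a hyperplane as Bayes boundary in $\R^D$, a single
classifier can guarantee an added error of order $n^{-1/2}$. For fixed $D$,
independent training sets and $N$ polynomial in $n$, we show, up to factors
$n^{o(1)}$, that:
\begin{itemize}
\item averaging can divide this error by $N^{1/(2D+2)}$ until it reaches $1/n$,
the rate of a single classifier on classes that do not overlap;
\item for $N\le n^{D+1}$, no choice of training rules or weights does better; and
\item for larger $N$, the error stays at $1/n$ if the classifiers share a
training rule with outputs in $[0,1]$.
\end{itemize}
The first statement holds for every family of finite VC dimension, with a suitable
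exponent $D$.

The proofs draw on several earlier ideas. We select candidate boundaries from
unlabeled patterns as in~\cite{hklm}. The use of random boundaries and reweighting
to partition the input space goes back to Chazelle and Welzl~\cite{cw}, and is
related to Haussler's packing argument~\cite{hau}. Our reweighting is the
exponential scheme of~\cite{fs}, used in a way suggested by the analysis of
posterior sampling in~\cite{rv}. The resulting classifier is a random partition
kernel~\cite{sco} with inverse-distance weights~\cite{she}, analyzed through an
inequality of Stone's type~\cite{sto}. The lower bounds use the near orthogonality
of ridge functions with vanishing moments~\cite{dks}, and an argument with
Markov's polynomial inequality in the spirit of Beigel~\cite{bei}.

Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:upper} constructs
the training rule and derives its added error. Sections~\ref{sec:lower}
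and~\ref{sec:floor} derive the lower bounds for moderate and for large ensembles.
Section~\ref{sec:os} shows that an order statistic of averages can do polynomially
better on the line, and Section~\ref{sec:disc} discusses the results.

\section{Added Error and Boundary Cells}
\label{sec:frame}

Let $P$ be the distribution of a pattern $(X,Y)$ with $Y\in\{-1,+1\}$. Let $\mu$
be the distribution of $X$, and let $m(x)=p_+(x)-p_-(x)$ be the difference of the
posteriors. The Bayes decision is $y^*(x)=\operatorname{sign}m(x)$, where
$\operatorname{sign}0=+1$. With $d\lambda=|m|\,d\mu$, the added error of a
decision rule $h$ is:
\begin{equation}
E_{add}(h)=\lambda\{h\ne y^*\}=\tfrac12\,\E\bigl[Y\,(y^*(X)-h(X))\bigr].
\label{eq:add}
\end{equation}

A {\em training rule} maps $n$ patterns, private random bits and an input $x$ to
outputs $f_+(x),f_-(x)\in[0,1]$. We write $\phi=f_+-f_-$. The rule is applied to
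$N$ independent training sets drawn from $P$, and the $ave$ combiner decides by
the sign of $\sum_{i=1}^N\phi^i(x)$. Its expected added error is denoted by
$E^{ave}_{add}$.

Let $\mathcal H$ be a family of $\pm1$ valued functions. Let $\mathcal
P(\mathcal H)$ consist of the distributions for which some member of $\mathcal H$
has zero added error. The quantity of interest is:
\begin{equation}
\mathcal E(\mathcal H;n,N)=\inf_{\text{rule}}\ \sup_{P\in\mathcal P(\mathcal H)}E^{ave}_{add}.
\end{equation}
The rule may depend on $\mathcal H$, $n$ and $N$, and its decisions need not
belong to $\mathcal H$. We make the usual measurability assumptions.

Any $\ell$ members of $\mathcal H$ divide the input space into {\em cells}, the
maximal sets on which all of them are constant. We say that $\mathcal H$ has {\em
dual shatter exponent} $D\ge1$ if there are always at most $C_{\mathcal H}\ell^D$
cells. Such a $D$ exists exactly when $\mathcal H$ has finite VC
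dimension~\cite{ass}. The family $\mathcal H_D$ of half-spaces of $\R^D$ has
exponent $D$. By {\em thresholds} we mean the functions
$\operatorname{sign}(x-x^*)$ on the line.

Our main result is that for every integer $D\ge1$ and every $a\ge0$:
\begin{equation}
\lim_{n\to\infty}\frac{-\ln\mathcal E(\mathcal H_D;n,\lfloor n^a\rfloor)}{\ln n}
=\min\left\{1,\ \frac12+\frac{a}{2D+2}\right\}.
\label{eq:law}
\end{equation}
It follows from Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:floor} below.

We use two classical facts~\cite{behw,dl}.
\begin{itemize}
\item[(F1)] Suppose a family of sets cuts at most polynomially many subsets from
any $k$ points. Draw $k$ points independently from any distribution. The expected
supremum of the measures of the sets containing no drawn point is at most
$C\ln(2k)/k$, where $C$ depends only on the polynomial.
\item[(F2)] If $\mathcal H$ has finite VC dimension, a member with the fewest
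errors on $n$ patterns has expected added error at most $\inf_{h\in\mathcal
H}E_{add}(h)+C/\sqrt n$.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that may change from line to line.
They may depend on $\mathcal H$, $D$ and a fixed $\delta\in(0,1)$, but not on $n$,
$N$, $P$ or the training rule.

\section{Linear Combining: Attainable Error Rates}
\label{sec:upper}

Our classifier will sum the training labels in cells around $x$. Averaging
removes the noise from such sums, but not the error caused by cells that straddle
the Bayes boundary. We first construct a random partition for which this error is
small, and then control the effect of mixing different partitions. In this
section $\mathcal H$ has exponent $D$, and $P$ is arbitrary.

\subsection{Unbiased Approximation of Boundaries}

Let $\pi$ be a distribution on a finite set $V\subset\mathcal H$. Draw $2\ell+1$
members independently from $\pi$, and let $\Pi$ be the partition into their cells.
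We approximate each $h\in V$ by a function $\hat h$ that is constant on the cells
of $\Pi$.

Choose a representative in each cell of the first $\ell$ draws, and let $x^\circ$
be the representative of the cell of $x$. If the next $\ell$ draws take both
values at $x^\circ$, let $h'$ be the first of them with $h'(x^\circ)=h(x^\circ)$.
Otherwise let $h'$ be the last of the $2\ell+1$ draws. Set $\hat h(x)=h'(x)$. This
value depends on $x$ only through its cell in $\Pi$.

Now fix $x$, and let $h$ be an independent draw from $\pi$. Put
$\gamma=\pi\{h:h(x)\ne h(x^\circ)\}$. The sets $\{h:h(x)\ne h(z)\}$ cut at most
$(C_{\mathcal H}\ell^D)^2$ subsets from $\ell$ members, so (F1) gives $\E\gamma\le
C\ln(2\ell)/\ell$.

Condition on the first $\ell$ draws, and on the values of the next $\ell$ at
$x^\circ$. In both cases of the construction, $h'$ then has law $\pi$. In the
first case, $h(x)\ne h'(x)$ with probability at most $2\gamma$. In the second,
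this probability is at most $2\gamma+2v$, where $v$ is the $\pi$-probability of
the rarer value at $x^\circ$. Given the first $\ell$ draws, the second case has
probability at most $2(1-v)^\ell$, and $v(1-v)^\ell\le1/\ell$. Hence, for every $x$:
\begin{equation}
\E\bigl[h(x)-\hat h(x)\bigr]=0,\qquad
\Pr\{h(x)\ne\hat h(x)\}\le\epsilon_\ell:=\frac{C\ln(2\ell)}{\ell}.
\label{eq:cal}
\end{equation}

\subsection{Training a Partition}
\label{sec:part}

Let us now choose $\pi$ using $2k$ patterns, where $k\ge\ell$. Let $V$ contain one
member of $\mathcal H$ for each labeling that $\mathcal H$ induces on the first $k$
inputs. Then $\ln|V|\le C\ln(2k)$.

Denote the other patterns by $(x_t,y_t)$, $1\le t\le k$. Start with the uniform
distribution $\pi_1$ on $V$, and define:
\[
g_t(h)=y_t\bigl(h(x_t)-\E\,\hat h(x_t)\bigr),\qquad
\pi_{t+1}(h)\propto\pi_t(h)\,e^{\theta g_t(h)},\qquad
\theta=\tfrac12\sqrt{\ell/k}.
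\]
Here the expectation is only over the $2\ell+1$ draws from $\pi_t$. By
Equation~\ref{eq:cal}, $g_t$ has mean zero and second moment at most
$4\epsilon_\ell$ under $\pi_t$. Since $|\theta g_t|\le1$, each normalizing constant
is at most $\exp(4\theta^2\epsilon_\ell)$. The inequality $\pi_{k+1}(h)\le1$
therefore gives, for every $h\in V$:
\begin{equation}
\frac1k\sum_{t=1}^k g_t(h)\le\frac{\ln|V|}{\theta k}+4\theta\epsilon_\ell
\le\frac{C\ln(2k)}{\sqrt{\ell k}}.
\label{eq:hedge}
\end{equation}
The {\em trained partition} $\Pi$ is formed from $2\ell+1$ draws from $\pi_t$, with
$t$ uniform on $\{1,\dots,k\}$.

Fix any $h^*\in\mathcal H$, and let $h_0\in V$ agree with it on the first $k$
inputs. By (F1), $\E\mu\{h_0\ne h^*\}\le C\ln(2k)/k$. The pattern $(x_t,y_t)$ is
independent of $(h_0,\pi_t)$. By Equation~\ref{eq:add}, the expected value of
$E_{add}(\hat h_0)-E_{add}(h_0)$ is thus half the expected left side of
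Equation~\ref{eq:hedge} at $h=h_0$. This leads to:
\begin{equation}
\E\,\lambda\{\hat h_0\ne y^*\}\le\eta:=E_{add}(h^*)+\frac{C\ln(2k)}{\sqrt{\ell k}}.
\label{eq:eta}
\end{equation}
So some labeling of the cells of $\Pi$ improves on the usual rate $k^{-1/2}$ by a
factor of about $\sqrt\ell$. A single classifier cannot identify that labeling,
and we use it only in the analysis.

\subsection{The Individual Classifier}

Assume that $n$ is large, and set:
\[
R=\lceil n^{\delta/(2D)}\rceil,\qquad k=\Bigl\lfloor\frac n{4R}\Bigr\rfloor,\qquad
\ell=\min\{k,\lceil N^{1/(D+1)}\rceil\},\qquad b=\Bigl\lceil\frac{2D(D+1)}\delta\Bigr\rceil .
\]
Then $R^b\ge n^{D+1}$. A classifier uses at most half of its patterns to train $R$
independent partitions $\Pi_1,\dots,\Pi_R$. Their common refinement has at most
$M:=C_{\mathcal H}(3R\ell)^D\le Cn^D$ cells.

Let $T(x,z)$ be the index of the first partition that separates $x$ from $z$, or
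$R$ if none does. Put $W(x,z)=(T(x,z)/R)^b$. With the remaining $n'\ge n/2$
patterns $(z_j,y_j)$, the outputs are:
\begin{equation}
f_\pm(x)=\frac1{n'}\sum_{j:\,y_j=\pm1}W(x,z_j).
\label{eq:member}
\end{equation}

Let $\rho(x,z)$ be the probability that $\Pi_1$ separates $x$ from $z$. It
satisfies the triangle inequality. The variable $T$ is geometric with parameter
$\rho$, truncated at $R$. Hence $\E T^j\le\min\{R^j,j!\rho^{-j}\}$, and
$T\ge\min\{R,1/(2\rho)\}$ with probability at least $1/2$. For the mean weight
$K=\E W$ we obtain:
\begin{equation}
c\,(1+R\rho)^{-b}\le K\le C\,(1+R\rho)^{-b},\qquad \E W^2\le CK^2 .
\label{eq:K}
\end{equation}

Let $G(x)=\int K(x,z)\,d\lambda(z)$. We need two bounds on it. First, $G(x)$ is at
least the expected $\lambda$-measure of the cell of $x$ in the common refinement.
For a fixed partition, the integral of the reciprocal of that measure against
$\lambda$ is at most the number of cells. Jensen's inequality then gives:
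\begin{equation}
\int\frac{d\lambda(x)}{G(x)}\le M.
\label{eq:cells}
\end{equation}

Second, fix $z$ and consider the shells $S_j=\{x:2^j\le1+R\rho(x,z)<2^{j+1}\}$. For
$x,x'\in S_j$ we have $1+R\rho(x,x')\le2^{j+2}$. Equation~\ref{eq:K} gives
$K(x,x')\ge cK(x,z)$, and so $G(x)\ge cK(x,z)\lambda(S_j)$. There are at most
$C\ln n$ nonempty shells. Therefore, for every $z$:
\begin{equation}
\int\frac{K(x,z)}{G(x)}\,d\lambda(x)\le C\ln n.
\label{eq:stone}
\end{equation}
Equation~\ref{eq:stone} is the reason for using polynomially decaying weights. It
prevents a small set of patterns from controlling the decision on a much larger
set, although $\lambda$ is unknown to the classifier.

\subsection{Added Error after Averaging}

Let $B=\{x:\Pr\{\hat h_0(x)\ne y^*(x)\}>1/4\}$. By Equation~\ref{eq:eta},
$\lambda(B)\le4\eta$. Suppose $x,z\notin B$ and $y^*(x)\ne y^*(z)$. Then $\hat h_0$
separates $x$ from $z$ with probability at least $1/2$. Hence $\rho(x,z)\ge1/2$ and
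$K(x,z)\le Cn^{-D-1}$.

Let $G_-(x)$ be the part of the integral $G(x)$ that comes from $\{z:y^*(z)\ne
y^*(x)\}$. For $x\notin B$ it is at most $Cn^{-D-1}+\int_BK(x,z)\,d\lambda(z)$.
Equations~\ref{eq:cells} and~\ref{eq:stone} give:
\begin{equation}
\int_{B^c}\frac{G_-}{G}\,d\lambda\le\frac Cn+C\eta\ln n.
\label{eq:opp}
\end{equation}

Let $\bar W$ be the average of $W$ over the $N$ classifiers, and write:
\[
y^*(x)\,\frac1N\sum_{i=1}^N\phi^i(x)=U-2U_-+Z.
\]
Here $U=\int\bar W(x,z)\,d\lambda(z)$, and $U_-$ is the part of $U$ from the
opposite Bayes region. Given the partitions, $Z$ is an average of $n'N$
independent centered terms. An error at $x$ requires one of three events:
\begin{itemize}
\item $U\le G/2$. The variable $U$ is an average of $N$ independent nonnegative
terms with mean $G$. By Minkowski's inequality and Equation~\ref{eq:K}, each has
second moment at most $CG^2$. The Chernoff bound, with $e^{-u}\le1-u+u^2/2$, gives
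probability at most $e^{-cN}$.
\item $U_-\ge G/8$. This has probability at most $8G_-/G$.
\item $|Z|\ge G/4$. This has probability at most $4(\E Z^2)^{1/2}/G$, and
$\E Z^2\le\frac2{nN}\int K(x,z)\,d\mu(z)$.
\end{itemize}
By the Cauchy--Schwarz inequality and Equations~\ref{eq:cells} and~\ref{eq:stone},
the integral of the last probability against $\lambda$ is at most:
\[
\frac C{\sqrt{nN}}\left(\int\frac{d\lambda}G\right)^{1/2}
\left(\iint\frac{K(x,z)}{G(x)}\,d\lambda(x)\,d\mu(z)\right)^{1/2}
\le C\sqrt{\frac{M\ln n}{nN}} .
\]
Adding the contributions, including that of $B$, we get:
\begin{equation}
E^{ave}_{add}\le C\eta\ln n+C\sqrt{\frac{M\ln n}{nN}}+\frac Cn+e^{-cN}.
\label{eq:bv}
\end{equation}

If $N\ge C\ln n$, the last term is at most $1/n$, and we substitute the values of
$k$ and $\ell$. The powers of $R$ and $\ln n$ that appear total at most
$Cn^\delta$. If $N<C\ln n$, let each classifier instead output the decision of the
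rule in (F2). The average errs only where at least half of them do, so its added
error is at most twice the bound in (F2). We have proved the following.

\begin{theorem}
\label{th:upper}
Let $\mathcal H$ have dual shatter exponent $D$, and let $\delta\in(0,1)$. For all
$n\ge2$ and $N\ge1$ there is a training rule such that, for every distribution $P$:
\[
E^{ave}_{add}\le C(\ln n)\inf_{h\in\mathcal H}E_{add}(h)
+Cn^\delta\Bigl(n^{-1/2}N^{-1/(2D+2)}+n^{-1}\Bigr).
\]
The constant $C$ depends only on $\mathcal H$, $D$ and $\delta$. For $P\in\mathcal
P(\mathcal H)$ the first term vanishes.
\end{theorem}

Equation~\ref{eq:bv} explains the exponent. Using $\ell$ boundaries leaves a bias
of about $(n\ell)^{-1/2}$. It also creates about $\ell^D$ cells, whose noise costs
$(\ell^D/(nN))^{1/2}$. The two are equal when $\ell^{D+1}=N$.

\section{Linear Combining: Limits on the Error Reduction}
\label{sec:lower}

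\subsection{Introduction}

We now show that this balance cannot be improved for half-spaces. Suppose the
posteriors differ only in a thin layer around the boundary, and too little for one
classifier to notice. The classifier cannot respond strongly to such layers in
all orientations at once. Since the average must still follow the layer, its
response to everything else must be weaker still. It then cannot detect a small
difference between the posteriors that is spread over a wide region.

\subsection{From Decisions to Mean Outputs}

Outputs may be heavy tailed, so the sign of their sum need not follow the sign of
its mean. The following lemma deals with this. Let $\phi^1,\dots,\phi^N$ be real
functions on a probability space with measure $Q_0$. Call a probability measure
$Q$ {\em decisive for} $y$ if $|dQ/dQ_0-1|\le\alpha$ and, with independent
arguments drawn from $Q$, $\operatorname{sign}\sum_i\phi^i=y$ with probability at
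least $1-\alpha$.

\begin{lemma}
\label{lem:lin}
There are absolute constants $\alpha,c>0$ with the following property. For any
$Q_0$ and $\phi^1,\dots,\phi^N$ there is a function $F$ with
$\|F\|_{L^2(Q_0)}\le1$ such that $\E_QF-\E_{Q'}F\ge c/\sqrt N$ whenever $Q$ is
decisive for $+1$ and $Q'$ is decisive for $-1$.
\end{lemma}

\begin{proof}
We may assume that such a pair $Q,Q'$ exists and that $\alpha\le1/6$. Adjoin an
independent uniform variable to break ties; it can be averaged out of $F$ at the
end. Let $a_i$ be a median of $\phi^i$ under $Q_0$. Choose $t\ge0$ and events $O_i$
with:
\[
\{|\phi^i-a_i|>t\}\subset O_i\subset\{|\phi^i-a_i|\ge t\},\qquad\sum_iQ_0(O_i)=\tfrac18 .
\]
Conditionally on $O_i^c$, let $e_i(Q)$ be the mean of $\phi^i$ under $Q$, and let
$v_i$ be its variance under $Q_0$. Put $e(Q)=\sum_ie_i(Q)$ and $V^2=\sum_iv_i$.

The conditional densities of $Q$ relative to $Q_0$ lie within $3\alpha$ of $1$. So
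the conditional variances under $Q$ lie in $[v_i/2,2v_i]$, and:
\[
|e_i(Q)-e_i(Q_0)|\le3\alpha\sqrt{v_i},\qquad|e_i(Q)-a_i|\le3\sqrt{v_i}.
\]
Under $Q$, no $O_i$ occurs with probability at least $3/4$. The same statements
hold for $Q'$. It follows that $V>0$, since otherwise the sum would equal the same
constant on this event under both measures.

Suppose first that $t\le10V$. Given that no $O_i$ occurs, the centered sum has
second moment at least $V^2/2$ and fourth moment at most $CV^4$. By H\"older's
inequality, its positive and negative parts each have mean at least $cV$. By the
Paley--Zygmund inequality, each exceeds $c_0V$ with probability at least $c_0$,
for an absolute $c_0\in(0,1)$. For small $\alpha$, decisiveness forces $e(Q)\ge
c_0V$ and $e(Q')\le-c_0V$.

Suppose next that $t>10V$. Chebyshev's inequality gives $e(Q)\ge-3V$ and
$e(Q')\le3V$. Assume that the events $O_i\cap\{\phi^i>a_i\}$ carry at least half of
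the total $1/8$. With $Q'$-probability at least $1/32$, exactly one $O_i$ occurs
and it has $\phi^i\ge a_i+t$. Given this, the sum is at least $e(Q')+t-6V$ with
probability at least $7/9$. Hence $e(Q')<6V-t<-4V$. If the lower tails carry half
of the total, we get $e(Q)>4V$ in the same way.

In all cases $e(Q)-e(Q')\ge c_0V$. Define:
\[
F=\frac1{V\sqrt N}\sum_i\bigl(\phi^i-e_i(Q_0)\bigr)\mathbf 1_{O_i^c}.
\]
Its norm is at most $\sum_i\sqrt{v_i}/(V\sqrt N)\le1$. Moreover, $V\sqrt N\,\E_QF$
differs from $e(Q)-e(Q_0)$ by at most $\sum_iQ(O_i)\,3\alpha\sqrt{v_i}\le\alpha V$,
and likewise for $Q'$. Taking $\alpha\le c_0/4$ completes the proof.
\end{proof}

\subsection{A Family of Test Problems}

Let $N\le n^{D+1}$, fix an integer $J>2/\delta$, and let $n$ be large. Set:
\[
\omega=n^{-1/J},\quad B=\lceil N^{1/(J(D+1))}\rceil,\quad s=2B^{-J},\quad
\tau=\omega^2\sqrt s,\quad k=J(D+1).
\]
Then $B\le2/\omega$, and $s$ is within a constant factor of $N^{-1/(D+1)}$. In
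particular, $s\ge c/n$.

The input distribution $\mu$ is standard Gaussian on $\R^D$, and $\|\cdot\|$ is the
norm of $L^2(\mu)$. We describe a problem by the function $u=\sqrt n\,m$. Let
$\theta$ be a uniformly random unit vector; if $D=1$, take $\theta=1$. For
$I\subset[-1,1)$ define:
\[
\chi_I(z)=\mathbf 1\{\theta\cdot z\in I\}/\varphi(\theta\cdot z),
\]
where $\varphi$ is the standard normal density. Note that $\|\chi_I\|$ is within a
constant factor of $|I|^{1/2}$.

Divide $I_0=[-1,1)$ into $B$ equal intervals, and repeat this $J$ times in all.
Divide each resulting interval, of length $s$, into $D+1$ equal parts. An input $x$
with $|x|<1$ determines nested intervals $I_0\supset I_1\supset\dots\supset
I_{J+1}$ containing $\theta\cdot x$.

The {\em pieces} are the components of $I_{j-1}\setminus I_j$ for $1\le j\le J$,
together with the $D+1$ parts of $I_J$. Let $\mathcal L$ be the span of the
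functions $\chi_I$ of the pieces. Let $\mathcal L_j$ be the span of those of the
pieces outside $I_j$. These spaces have dimension at most $2J+D+1$.

A {\em grid point} of $\mathcal L_j$ is a sum $\sum_I\pm w_I\chi_I/\|\chi_I\|$ over
the pieces outside $I_j$, with $w_I\in\{0,\omega/k,2\omega/k,\dots,\omega\}$. The
sign is $+$ to the right of $I_j$ and $-$ to the left. The {\em test problems} for
$(x,\theta)$ are:
\begin{equation}
u=v\pm h_j,\qquad h_j=\frac\tau{|I_j|}\chi_{I_j},\qquad
v\text{ a grid point of }\mathcal L_j,\quad0\le j\le J+1.
\label{eq:tests}
\end{equation}
Each satisfies $\|u\|\le C\omega$ and $\sup|m|\le C\omega/\sqrt{ns}\le C\omega$.
Each has a half-space with normal $\theta$ as a Bayes rule. The correct decision
at $x$ is the sign in Equation~\ref{eq:tests}.

Suppose, for a contradiction, that an ensemble has added error at most
$c_1\tau/\sqrt n$ on all these problems. Fix $\theta$, $j$, the sign and the list of
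weights. The problem then depends on $x$ only through $I_j$. On the slab
$\{\theta\cdot x\in I_j\}$ we have $|m|\ge\tau/(\sqrt n|I_j|)$, so the error
probability has $\mu$-integral at most $c_1|I_j|$ over the slab. The sum over all
choices of $I_j$ is at most $2c_1$.

There are boundedly many choices of $j$, sign and weights. If $c_1$ is small,
Markov's inequality and Fubini's theorem give an $x$ with $|x|<1$ for which, with
probability at least $1/2$ over $\theta$, every test problem is decided correctly
at $x$ with probability at least $1-\alpha/2$. We fix this $x$, and call these
directions {\em good}.

\subsection{The Response Polynomial}

Let $Q_0$ be the law of a training set and the private random bits when $m=0$. The
problem $u$ has likelihood ratio:
\[
L_u=\prod_{i=1}^n\bigl(1+y_iu(z_i)/\sqrt n\bigr).
\]
For a test problem and $1\le|r|\le c/\omega$, we have $\E_0L_u^r\le\exp(Cr^2\|u\|^2)\le
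C$. Taking $r=\pm c/\omega$ shows that $|L_u-1|>\alpha/2$ with probability at most
$Ce^{-c/\omega}$. Replace $L_u$ by $1$ on that event, and add a constant to restore
its mean. By the bound for $r=4$, this changes $L_u$ by at most $Ce^{-c/\omega}$ in
$L^2(Q_0)$, which is smaller than any power of $1/n$. In a good direction the
modified laws are therefore decisive.

Apply Lemma~\ref{lem:lin} to the outputs at $x$. The function $F$ does not depend
on $\theta$. Expanding the product $L_u$ gives:
\[
\E_0[FL_u]=\sum_{j=0}^n\langle A_j,u^{\otimes j}\rangle,\qquad
\|A_j\|_{L^2(\mu^j)}^2\le\binom nj n^{-j}\le1,
\]
because the products of labels over distinct index sets are orthogonal under $Q_0$.
For test problems, the terms with $j>k$ total at most $C\omega^{k+1}\le C\omega/N$.
We can therefore choose a constant $a_0$ such that the polynomial
$q(u)=a_0+\sum_{j=1}^k\langle A_j,u^{\otimes j}\rangle$ satisfies:
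\begin{equation}
q(v+h_j)\ge c/\sqrt N,\qquad q(v-h_j)\le-c/\sqrt N
\label{eq:signs}
\end{equation}
for all test problems in good directions.

\subsection{Response to Thin Layers}

Let $P_0,\dots,P_D$ be the parts of $I_J$, in order. Let $\xi_\theta$ be the
function $\sum_i(-1)^i\binom Di\chi_{P_i}$, scaled to have norm one. A $D$th finite
difference annihilates polynomials of degree less than $D$, so $\xi_\theta$ is
orthogonal to all such polynomials in $\theta\cdot z$.

Let $v$ be a function of $\theta'\cdot z$, and let $\kappa>0$ be the absolute sine
of the angle between $\theta$ and $\theta'$. Put $\bar v(a)=\E[v\mid\theta\cdot
z=a]$. Gaussian integration by parts and the Cauchy--Schwarz inequality give:
\[
\int(\bar v^{(D)})^2\varphi\le D!\,\kappa^{-2D}\|v\|^2.
\]
By Taylor's formula, $\bar v$ is within $C(s/\kappa)^D\|v\|$, in $L^2(I_J)$, of a
polynomial of degree less than $D$. Therefore:
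\begin{equation}
|\langle\xi_\theta,v\rangle|\le C\min\{1,(s/\kappa)^D\}\,\|v\|.
\label{eq:orth}
\end{equation}
For independent $\theta$ and $\theta'$, the minimum has mean at most $Cs^{D-1}$.
For $D\ge2$ this holds because the angle has density proportional to
$\kappa^{D-2}$. For $D=1$ we simply use the bound $1$.

Let $\Delta_\theta$ be the supremum of $|q(v+a\xi_\theta)-q(v)|$ over $|a|\le1$ and
$v\in\mathcal L$ with $\|v\|\le1$. Choose maximizers $a_\theta,v_\theta$ measurably.
We can then write $\Delta_\theta=\langle A,\Xi_\theta\rangle$, where:
\[
A=\bigoplus_{j=1}^kA_j,\qquad
\Xi_\theta=\pm\bigoplus_{j=1}^k\Bigl((v_\theta+a_\theta\xi_\theta)^{\otimes j}-v_\theta^{\otimes j}\Bigr).
\]
Each term in the expansion of $\Xi_\theta$ contains a factor $\xi_\theta$, and each
factor in $\Xi_{\theta'}$ is a function of $\theta'\cdot z$. Equation~\ref{eq:orth}
thus gives $\|\E\,\Xi_\theta\|^2=\E\langle\Xi_\theta,\Xi_{\theta'}\rangle\le
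Cs^{D-1}$. Hence $\E\Delta_\theta\le Cs^{(D-1)/2}$, and we may fix a good direction
with:
\begin{equation}
\Delta_\theta\le Cs^{(D-1)/2}.
\label{eq:Delta}
\end{equation}

Let $\bar q$ be the maximum of $|q|$ on the ball of radius $\omega$ in $\mathcal
L$. All norms on polynomials of bounded degree in boundedly many variables are
equivalent. On a ball of radius $C\omega$, the first and second derivatives of $q$
are therefore bounded by $C\bar q/\omega$ and $C\bar q/\omega^2$.

By Equation~\ref{eq:signs}, $q$ vanishes somewhere between $v-h_j$ and $v+h_j$ for
every grid point $v$ of $\mathcal L_j$. So $|q(v)|\le C\bar q\,\|h_j\|/\omega$. The
grid has $k+1$ values in each coordinate, and interpolation leads to:
\begin{equation}
|q(v)|\le\frac{C\bar q\,\tau}{\omega\,|I_j|^{1/2}}\qquad
\text{for all }v\in\mathcal L_j\text{ with }\|v\|\le C\omega.
\label{eq:outside}
\end{equation}
For $j=J+1$, the right side is at most $C\omega\bar q$.

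The component of $\xi_\theta$ on $I_{J+1}$ has norm at least $c$. Any $u\in\mathcal
L$ with $\|u\|\le\omega$ can thus be written as $v+a\xi_\theta$, with
$v\in\mathcal L_{J+1}$ and $\|v\|,|a|\le C\omega$. It follows that $\bar q\le
C\omega\bar q+\Delta_\theta$. For large $n$, Equation~\ref{eq:Delta} gives:
\begin{equation}
\bar q\le Cs^{(D-1)/2}.
\label{eq:qbar}
\end{equation}

\subsection{Response to Wide Regions}

Let $\Lambda$ be the linear part of $q$. Its norm on $\mathcal L$ is at most $C\bar
q/\omega$. By Equation~\ref{eq:outside}, its norm on $\mathcal L_j$ is at most
$C\bar q\,\tau/(\omega^2|I_j|^{1/2})$. Split $h_0$ over the sets $I_{j-1}\setminus
I_j$, $1\le j\le J$, and $I_J$. We obtain:
\[
|\Lambda h_0|\le C\bar q\left(\frac{\tau^2\sqrt B}{\omega^2}+\frac{\tau\sqrt s}\omega\right)
\le C\omega s\,\bar q .
\]
The terms of degree two and higher contribute at most $C\bar q\,\tau^2/\omega^2\le
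C\omega s\,\bar q$ at $\pm h_0$. Equations~\ref{eq:signs} and~\ref{eq:qbar} now give:
\[
\frac c{\sqrt N}\le q(h_0)-q(-h_0)\le C\omega s^{(D+1)/2}\le\frac{C\omega}{\sqrt N}.
\]
This is false for large $n$. Some test problem therefore has added error above
$c_1\tau/\sqrt n\ge c\,n^{-2/J}n^{-1/2}N^{-1/(2D+2)}$.

\begin{theorem}
\label{th:lower}
Let $\delta\in(0,1)$, $n\ge n_0(D,\delta)$ and $1\le N\le n^{D+1}$. Let the $N$
classifiers be trained on independent samples by arbitrary, possibly different,
rules with arbitrary real outputs. There is a problem in $\mathcal P(\mathcal
H_D)$, with standard Gaussian inputs, on which:
\[
E^{ave}_{add}\ge n^{-\delta}\,n^{-1/2}N^{-1/(2D+2)}.
\]
For $D=1$, the problem has a threshold as a Bayes rule.
\end{theorem}

Fixed weights can be absorbed into the outputs, even if they depend on $x$, so the
theorem covers weighted averaging. It also covers majority voting, and with it the
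$med$ combiner for odd $N$ and outputs satisfying $f_++f_-=1$.

\section{Linear Combining of Large Ensembles}
\label{sec:floor}

\subsection{The Scale of the Combined Output}

For $N>n^{D+1}$ the obstacle is that the input distribution is unknown. It appears
already for thresholds. In this section the classifiers share one rule with
$|\phi|\le1$, and all constants are absolute. We find a problem on which the sum
$Z=\sum_i\phi^i(x)$ is nearly as large as it can be. We then insert a small cluster
of patterns that changes the Bayes decision but not the sign of $Z$.

For a problem $P$ and an input $x$, let $\psi(\nu)=\E e^{\mathrm i\nu\phi(x)}$. Let
$1/\sigma(P,x)$ be the least $\nu>0$ with $N|1-\psi(\nu)|=1/2$, and put
$\sigma(P,x)=0$ if there is none. Since $|\phi|\le1$, we have $\sigma\le2N$.

If $\sigma>0$, the binomial expansion gives
$|1-\psi(1/\sigma)^N|\ge2-e^{1/2}>1/3$. Thus $\E\min\{2,|Z|/\sigma\}>1/3$, and:
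\begin{equation}
\Pr\{|Z|>\sigma/6\}\ge1/12.
\label{eq:anti}
\end{equation}
If $\sigma=0$, averaging $1-\psi(\nu)$ over a long range of $\nu$ gives
$N\Pr\{\phi\ne0\}\le1/2$. In that case $\Pr\{Z=0\}\ge1/2$.

Consider finite mixtures, with rational weights, of uniform laws on rational
intervals, each carrying a constant label. A {\em split pair} $(P,G)$ consists of
such a mixture and an open rational interval $G$, such that the signed measure
$m\,d\mu$ is nonpositive to the left of $G$, zero on $G$, and nonnegative to the
right. There are countably many split pairs. With respect to Lebesgue measure,
define:
\[
\sigma^*=\sup_{(P,G)}\ \operatorname*{ess\,sup}_{x\in G}\ \sigma(P,x)\le2N .
\]

\subsection{Inserting a Cluster}

Take a split pair $(P,G)$, an open interval $I\subset G$, and $x\in I$. Let $R_1$
and $R_2$ be uniform on the part of $I$ to the left of $x$, with label $-1$ and with
a fair random label respectively. Let $R_3$ and $R_4$ be uniform on the part to the
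right, with label $+1$ and with a fair label. For $t\in\R^4$ put
$P_t=P+\sum_it_i(R_i-P)$.

For $t\in[0,1/4]^4$, the law $P_t$ is a limit in total variation of laws of split
pairs whose intervals contain $x$. Let $\bar\sigma$ be any positive number with
$\bar\sigma\ge\sigma^*$. For $x$ outside a fixed null set, we therefore have
$N|1-\psi(\nu)|\le1/2$ under $P_t$ for all $0\le\nu\le1/\bar\sigma$.

Let $\Gamma:\R\to[0,1]$ have first and second derivatives bounded by an absolute
constant. For $z\in\R$, consider the polynomial:
\[
p_z(t)=N\,\E_{P_t}\bigl[\Gamma(z+\phi/\bar\sigma)-\Gamma(z)\bigr],
\]
where the expectation is the integral against the $n$-fold product of $P_t$. We have:
\[
|\Gamma(z+a)-\Gamma(z)-\Gamma'(z)\sin a|\le C\min\{1,a^2\}\le C\int_0^1(1-\cos\nu a)\,d\nu .
\]
The bound on $\psi$ thus gives $|p_z|\le C$ on $[0,1/4]^4$.

The part of $p_z$ of degree $j$ is at most $N\binom nj(2\|t\|_1)^j$ in absolute
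value. Set $k=\min\{n,\lceil\ln2N\rceil\}$ and $T=k/(80n)$. For $\|t\|_1\le4T$, the
parts of degree above $k$ total at most $\|t\|_1/(4T)$. The remaining polynomial, of
degree at most $k$, is then bounded by $C$ on $[0,T]^4$.

By Markov's polynomial inequality, each partial derivative multiplies its maximum
on this cube by at most $2k^2/T=160nk$. Summing its Taylor series at the origin
gives, for $t$ with coordinates of either sign:
\begin{equation}
|p_z(t)-p_z(0)|\le Cnk\|t\|_1\qquad\text{if }nk\|t\|_1\le1/20.
\label{eq:markov}
\end{equation}

For a label $y$, let $P'$ be the mixture of $P$, with weight $1-\epsilon$, and the
uniform law on $I$ labeled $y$, with weight $\epsilon$. This problem has a
threshold as a Bayes rule. On $I$ its Bayes decision is $y$, and its measure
$\lambda$ is uniform with total mass $\epsilon$. Moreover, $P'=P_t$ for some $t$
with $\|t\|_1\le3\epsilon$.

Change the training distribution from $P$ to $P'$ one classifier at a time, and
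apply Equation~\ref{eq:markov} at each step. With $\epsilon=c/(nk)$ we get, for
almost every $x\in I$:
\begin{equation}
|\E_{P'}\Gamma(Z/\bar\sigma)-\E_P\Gamma(Z/\bar\sigma)|\le1/48.
\label{eq:hybrid}
\end{equation}

\subsection{The Error Floor}

Suppose that $\sigma^*>0$. Choose a split pair with $\sigma(P,x)>\sigma^*/2$ on a
subset of $G$ of positive measure. By Equation~\ref{eq:anti}, there is a label $y$
for which $\Pr\{yZ<-\sigma^*/12\}\ge1/24$ on a set $A\subset G$ of positive measure.
By the Lebesgue density theorem, $A$ fills at least half of some interval
$I\subset G$.

Take $\bar\sigma=\sigma^*$, and let $\Gamma(z)$ equal $1$ for $yz\le-1/12$ and $0$
for $yz\ge0$. By Equation~\ref{eq:hybrid}, the combiner errs under $P'$ with
probability at least $1/48$ at almost every point of $A\cap I$. Its added error is
at least $\epsilon/96$.

If $\sigma^*=0$, let $P$ be uniform on $G=I=(0,1)$ with fair labels, and let $y=-1$.
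Let $\Gamma$ have compact support with $\Gamma(0)=1$, and let $\bar\sigma$ tend to
zero in Equation~\ref{eq:hybrid}. Under $P'$ we then have $Z=0$, and so a wrong
decision, with probability at least $1/4$. The added error is at least $\epsilon/4$.

\begin{theorem}
\label{th:floor}
There is an absolute constant $c>0$ such that, for all $n$ and $N$ and every common
training rule with outputs in $[0,1]$, some problem on the line with a threshold as
a Bayes rule has:
\[
E^{ave}_{add}\ge\frac c{n\min\{n,\ln2N\}}.
\]
\end{theorem}

Placing the line in $\R^D$ gives the same bound for $\mathcal E(\mathcal H_D;n,N)$.
Theorem~\ref{th:upper} is therefore matched by Theorem~\ref{th:lower} for $a\le
D+1$, and by Theorem~\ref{th:floor} for $a>D+1$. This proves
Equation~\ref{eq:law}.

\section{Order Statistics of Linear Combiners}
\label{sec:os}

For thresholds and $N\le n^2$, averaging gains about $N^{1/4}$, whereas pooling the
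data gains $N^{1/2}$. Let us show that for $N\le n$ the loss is due to the linearity
of the combiner. A similar loss is known for linear smoothers~\cite{dj}, and our
remedy is a multiscale maximum as in~\cite{ds}.

Let $1+\log_2n\le N\le n$. For each $k=1,2,4,\dots$ up to $n$, form a group of
$N'=\lfloor N/(1+\lfloor\log_2n\rfloor)\rfloor$ classifiers. A classifier in group
$k$ sums the labels of its $k$ nearest patterns to the left of $x$, or of all of
them if there are fewer. Call this sum $S_+$, and let $S_-$ be minus the
corresponding sum on the right. Its outputs are $f_\pm=(1+S_\pm/k)/2$. With
$f^{ave,k}_\pm$ the group averages, the combined outputs are:
\begin{equation}
f^{comb}_\pm(x)=\max_k\ \sqrt k\,\bigl(f^{ave,k}_\pm(x)-\tfrac12\bigr).
\label{eq:maxave}
\end{equation}

Assume that $\mu$ has no atoms. The rule uses only the order of the inputs, so we
may take $\mu$ uniform on $[0,1]$, with the boundary at $x^*\in[0,1]$. By symmetry
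it suffices to consider $x>x^*$.

Given the training inputs, Hoeffding's inequality shows that, with probability at
least $1-1/n$, every group total of $S_\pm$ is within $C\sqrt{kN'\ln n}$ of its
conditional mean. The conditional means of the totals of $S_-$ are nonpositive.

Suppose that $r\le x-x^*<2r$, where $r=2k/n$ and $k\ge C\ln n$ is a power of two.
With probability at least $1-1/n$, for every classifier in group $k$, the $k$
nearest patterns on the left lie in $(x^*,x)$ and include all its patterns in
$[x-r/4,x]$. The conditional mean of the total of $S_+$ is then at least the sum of
$m$ over the group's patterns in $[x-r/4,x]$. This sum has independent terms in
$[0,1]$ and mean $nN'\lambda[x-r/4,x]$. By the Chernoff bound, the decision at $x$ is
correct with probability at least $1-3/n$ unless:
\[
\lambda[x-r/4,x]\le\beta_k:=\frac Cn\sqrt{\frac{k\ln n}{N'}} .
\]
Within an interval of length $r/4$, the points satisfying this inequality have
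$\lambda$-measure at most $\beta_k$. Four such intervals cover the range of $x$
under consideration. The points not covered by any such range lie within $C\ln
n/n$ of $x^*$. Summing over $k$, the added error is at most $C\sqrt{\ln
n/(nN')}+C\ln n/n$.

\begin{theorem}
\label{th:os}
Let $n\ge2$ and $1+\log_2n\le N\le n$. On every problem on the line that has no
atoms in its input distribution and has a threshold as a Bayes rule, the combiner
of Equation~\ref{eq:maxave} has expected added error at most $C\ln n/\sqrt{nN}$,
with $C$ absolute.
\end{theorem}

The problems of Theorem~\ref{th:lower} for $D=1$ are of this kind. Hence a weighted
average needs about $N^2$ classifiers to guarantee what this combiner guarantees
with $N$, for $N=n^a$ with $0<a\le1$.

\section{Discussion}
\label{sec:disc}

Equation~\ref{eq:law} gives a distribution-free form to the principle that
averaging removes variance but not bias. For hyperplane boundaries and ensembles
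of polynomial size, the removable part is the whole cost of class overlap, from
$n^{-1/2}$ down to $1/n$. The price is a number of classifiers that grows as
$n^{D+1}$. This does not conflict with the factor $N$ of~\cite{tg}, which assumes
unbiased outputs and posteriors that are locally linear at the boundary. Our test
problems have flat stretches and jumps.

The optimal rule supports the suggestion in~\cite{tg} that classifiers meant for
combining should be oversized, and it says by how much. One hyperplane suffices to
represent the Bayes rule, yet each classifier uses about $\min\{n,N^{1/(D+1)}\}$ of
them. In a large ensemble it may have far more cells than training patterns.

The results have several limits. The bounds match only up to factors $n^{o(1)}$,
for fixed $D$. We treat two classes and independent training sets, and make no
claim about computational cost. The exponent in Theorem~\ref{th:upper} is the best
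possible in terms of an integer $D$, because half-spaces attain it, but particular
families may allow more. Finally, Theorem~\ref{th:os} shows that nonlinear
combiners obey a different law. We have not determined that law for $D\ge2$, or
for $N>n$ on the line.

\end{document}
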